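# One Ghost or Two: The Optimal Depth Dependence of Generalization Bounds for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filatrella, Thobaben and Skoglund bound the generalization error of Hierarchical Federated Learning (HFL) by $t=\sum_l\sqrt{2I_l}$. Here $I_l$ is a conditional mutual information (CMI), which measures how well the output distinguishes a node in layer $l$ from one ghost copy. We determine how far this bound can be improved. For every depth $L$, we find the exact region of achievable population risk, training risk and layer CMIs. When each layer leaks little, the worst-case error is asymptotically $t-t^2/4$ for $t\le2$, so the sum over layers and its constant are optimal. An empirical risk minimizer can even have error close to one while $\sum_l I_l\approx 2/L$. We then show that a second ghost per node changes the worst-case dependence on depth from $L$ to $\sqrt L$. The new bound is optimal up to constants for all information budgets, and any fixed number of further ghosts changes only the constants.

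## I. Introduction

In Hierarchical Federated Learning, data is generated along a tree: regions contain clusters, clusters contain clients, and clients hold data points. Filatrella, Thobaben and Skoglund [1] analyze this setting by pairing every node with a ghost drawn from the same parent. Their Wasserstein bound, and its CMI corollary, contain one term per layer.

If each of $L$ layers has CMI $a$, the corollary gives $L\sqrt{2a}$. There are two reasons to expect $\sqrt{La}$ instead: (i) the Wasserstein bound is loose by a factor of order $\sqrt L$ in the Gaussian example of [1], and (ii) the risk of a fixed hypothesis is a bounded martingale along a branch, so all layers share one variance budget.

We show that this expectation is false with one ghost and true with two. Our contributions, for losses in $[0,1]$, are:

- The exact tradeoff between the two risks and the layer CMIs, which gives the best possible bound in terms of these CMIs.
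- An empirical risk minimizer that overfits almost completely while its total CMI tends to zero.
- A two-ghost bound with no explicit dependence on depth. It can tend to zero while the Wasserstein bound of [1] diverges for every admissible metric.
- A matching lower bound for all joint budgets on one-ghost and many-ghost information.

Section II discusses earlier work and Section III fixes the setting. Section IV states the results, and Section V presents the model behind the lower bounds. Proofs are in the appendices.

## II. Related work

### A. Generalization theory

Mutual information bounds [2] were refined to individual samples in [3]. The supersample construction is due to [4], and Wasserstein versions appear in [5]. Haghifam et al. [6] allow $k$ candidates per data point, which affects the constants in their bounds. For independent data, exact expressions are known for the 0–1 loss under additional assumptions [7], [8]. Wang and Mao [9] weight the CMI by a second moment of the loss difference, and our Lemma 13(a) is a version of their inequality.

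Information adds up along a process when each term is conditioned on the past. For KL divergence this is the chain rule. For squared Hellinger distance it holds up to a constant, by a lemma of Jayram [10]. The terms in [1] are not conditioned on the parent, so neither result applies to them. We show that two samples from the parent can replace this conditioning and that one cannot.

### B. Federated Learning

The split into a participation gap and an out-of-sample gap comes from [11]. Wang, Long and Mao [12] give two-layer CMI bounds. The closest work is [1], which treats arbitrary depth with smaller information terms. We use its telescoping decomposition. To our knowledge, no worst-case lower bound on its depth dependence was known.

Our examples borrow two devices. One is selection by likelihood ratio, as in the likelihood encoder [13]. The other is Shamir secret sharing [14] among siblings, which Mossel and Peres [15] used for broadcasting on trees.

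## III. Preliminaries

### A. Notation

Logarithms are natural and all spaces are standard Borel. We write $[k]=\{1,\dots,k\}$ and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

Suppose the law of $(Y_1,\dots,Y_k)$ is invariant under permutations of its last $k-1$ entries. Draw an independent uniform $U\in[k]$, and obtain $\tilde Y$ by exchanging entries $1$ and $U$. We define

$$\iota(Y_1,\dots,Y_k)=I(\tilde Y;U).$$

This measures how well the first entry can be recognized among the others.

### B. Hierarchical Federated Learning setup

Fix a tree of depth $L$ with branching factors $n_1,\dots,n_L$. Layer $l$ is the set $V_l$, of size $N_l=n_1\cdots n_l$, and $v^-$ is the parent of $v$. The root carries a fixed meta-distribution $D$. Given the earlier layers, nodes are drawn independently as $\mu_v\sim\mu_{v^-}$. Leaves are data points in $\mathcal Z$.

An *instance* consists of $D$, an algorithm $P_{W|\mu}$ and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. As in [1], the algorithm may read the whole tree.

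Our lower bounds use *elementary* instances. These have finite $\mathcal Z$ and $\mathcal W$ and a $\{0,1\}$-valued loss. If $n_l\ge3$ for all $l\ge2$, we also require their algorithm to read only the leaves.

### C. Generalization Error

Let $f(w,\mu_v)$ be the expected loss of $w$ on a fresh data point sampled downward from $\mu_v$. At a leaf, $f=\ell$. Set

$$R=\mathbb Ef(W,D),\qquad \hat R=\mathbb E\ell(W,Z),\qquad \operatorname{gen}=R-\hat R,$$

where $Z$ is a uniformly chosen training leaf.

### D. Supersample construction

Given $(\mu,W)$, draw ghosts $\mu_v',\mu_v'',\dots$ independently from $\mu_{v^-}$. Form $\tilde\mu_v$ from $\mu_v$ and $k-1$ ghosts, with $\mu_v$ in a uniform position $U_v\in[k]$. Define

$$I_l^{(k)}=\frac1{N_l}\sum_{v\in V_l}I(W;U_v\mid\tilde\mu_v),\qquad I_l=I_l^{(2)},\qquad J_l=I_l^{(3)}.$$

Since $U_v$ is independent of $\tilde\mu_v$, each summand equals $\iota\big((W,\mu_v),(W,\mu'_v),\dots\big)$. By Lemma 11, $I_l^{(k)}$ is nondecreasing in $k$.

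The construction of [1] is the case $k=2$. For the discrete metric, [1, Thm. 5 and Cor. 6] and Jensen's inequality give

$$|\operatorname{gen}|\le\mathcal B:=\sum_{l=1}^L\frac2{N_l}\sum_{v\in V_l}\mathbb E\,\mathbb W\big(P_{W|\tilde\mu_v,U_v},P_{W|\tilde\mu_v}\big)\le\sum_{l=1}^L\sqrt{2I_l},\tag{1}$$

where $\mathbb W$ is the Wasserstein-1 distance.

## IV. Main results

### A. One-ghost bounds

With the convention $0\log0=0$, define

$$\Phi(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b},$$

$$c_\times(p,q)=\Phi\big(p(1-q),\,q(1-p)\big),\qquad c(p,q)=\Phi\big(\min\{p,1-q\},\,\min\{q,1-p\}\big).$$

Let $\mathcal C$ be the convex hull of the vectors $(p_0,p_L,a_1,\dots,a_L)$ obtained from $p_0,\dots,p_L\in[0,1]$ and

$$a_1\ge c_\times(p_0,p_1),\qquad a_l\ge c(p_{l-1},p_l)\quad(2\le l\le L).\tag{2}$$

**Theorem 1 (Exact region).** *Every instance satisfies $(R,\hat R,I_1,\dots,I_L)\in\mathcal C$. Conversely, for every $(r,\hat r,a_1,\dots,a_L)\in\mathcal C$ and $\varepsilon>0$, some elementary instance has*

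$$|R-r|\le\varepsilon,\qquad|\hat R-\hat r|\le\varepsilon,\qquad I_l\le a_l+\varepsilon\quad\text{for all }l.$$

For positive budgets $a_l$, let $G(a)$ be the supremum of $\operatorname{gen}$ subject to $I_l\le a_l$ for all $l$. Put $\Psi(t)=t-t^2/4$ for $0\le t\le2$, and $\Psi(t)=1$ for $t\ge2$.

**Corollary 2.** *We have $G(a)=\max\{r-\hat r:(r,\hat r,a)\in\mathcal C\}$. Moreover, with $t=\sum_l\sqrt{2a_l}$ and $\eta=\max_l\sqrt{2a_l}$,*

$$\Psi\big(t-\sqrt{2a_1}\big)\le G(a)\le\Psi(t)+\eta .$$

In particular, $|G(a)-\Psi(t)|\le\eta$. If $t\to0$ and $\eta/t\to0$, then $G(a)/t\to1$. Both inequalities in (1) are therefore asymptotically attained by the same instances.

**Corollary 3.** *For every $L\ge2$ and $\varepsilon>0$, there is an elementary instance whose algorithm minimizes the empirical risk and for which*

$$R\ge1-\varepsilon,\qquad\hat R\le\varepsilon,\qquad\sum_lI_l\le\frac2{L-1}+\varepsilon .$$

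*The constant 2 is optimal: if $L\to\infty$ and $\operatorname{gen}\to1$, then $\liminf L\sum_lI_l\ge2$.*

Thus small total CMI gives no generalization guarantee that is uniform in depth.

### B. Two-ghost bounds

Let $\sigma^2=\operatorname{Var}\ell(W,Z)$. Note that $\sigma^2\le\hat R(1-\hat R)\le1/4$.

**Theorem 4.** *Every instance satisfies*

$$|\operatorname{gen}|\le2\sigma\sqrt{\sum_{l=1}^LI_l}\;+\;13\sum_{l=1}^L\sqrt{I_lJ_l}.\tag{3}$$

*The coefficient 2 cannot be lowered, even if 13 is replaced by a larger constant.*

Since $J_l\le\log3$, (3) never exceeds a constant multiple of the right side of (1).

For the next result, let $Z'$ be an independent test point. The *end-to-end CMI* is $I_{\rm end}=\iota((W,Z),(W,Z'))$.

**Corollary 5.** *Every instance satisfies*

$$|\operatorname{gen}|\le5\sqrt{\sum_lJ_l}\qquad\text{and}\qquad I_{\rm end}\le77\sum_lJ_l.$$

*If $\hat R=0$, then $R\le13\sum_lJ_l$.*

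The second inequality is a chain rule for CMI. By Corollary 3, it fails for every constant when $J_l$ is replaced by $I_l$.

Finally, let $G_k(a,b)$ be the supremum of $\operatorname{gen}$ subject to $I_l\le a_l$ and $I_l^{(k)}\le b_l$ for all $l$.

**Theorem 6.** *Let $k\ge3$ and $0<a_l\le b_l\le1$, and set*

$$\Lambda=\min\Big\{1,\ \sqrt{\textstyle\sum_la_l}+\textstyle\sum_l\sqrt{a_lb_l}\Big\}.$$

*Then*

$$\frac{\Lambda}{8\log k}\le G_k(a,b)\le13\Lambda,$$

*and elementary instances suffice for the lower bound.*

With a common budget $a\le1$ in each of $L\ge2$ layers, the worst-case error has the following order.

| Ghosts per node | Worst-case error |
|---|---|
| One | $\min\{1,L\sqrt a\}$ |
| Any fixed number $\ge2$ | $\min\{1,\sqrt{La}\}$ |

The reason for the difference is as follows. Suppose ghosts have nearly the same risk as their parent, while the training node jumps. In a pair, an upward jump looks like a downward jump with the two roles exchanged. The CMI therefore charges only for the imbalance between the two directions, and every layer can have fluctuations of order one. In a triple, the two ghosts agree and expose the training node.

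## V. Feature Selection Model

All our examples use an algorithm that selects one of many independent features.

A *feature* is a finite-state process $(X_v)$ on the tree. Its root state is fixed, and children in layer $l$ are drawn independently from a kernel $K_l(X_{v^-},\cdot)$. Call its law $P$. Fix a $\{0,1\}$-valued function $h$ on leaf states, and a *planted law* $Q$ with density $\lambda=dQ/dP$.

Take $d$ independent features with law $P$. A data point is the vector of the $d$ states at a leaf. Working upward, define each internal $\mu_v$ as the law of a child node given the state vector at $v$. This is a hierarchical sampling model in the sense of Section III.

Set $\mathcal W=[d]$ and $\ell(w,z)=h(z_w)$. Let $\lambda_j$ be the value of $\lambda$ on feature $j$. The algorithm outputs $j$ with probability $\lambda_j/\sum_i\lambda_i$. If all weights vanish, it outputs an empirical risk minimizer. In each example we check that the weights can be computed from the input available to the algorithm.

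**Lemma 7.** *In this model $R=\mathbb E_Ph(X_u)$, where $u$ is a uniform leaf. As $d\to\infty$, we have $\hat R\to\mathbb E_Qh(X_u)$ and*

$$\limsup I(W;U_v\mid\tilde\mu_v)\le\iota(X_v,X_v',X_v'',\dots).$$

*On the right, $X\sim Q$, and the $k-1$ ghosts of $v\in V_l$ are drawn from $K_l(X_{v^-},\cdot)$.*

In our first example, a bit is copied almost perfectly under $P$ but follows an arbitrary Markov chain under $Q$. Each internal bit is secret-shared among the children. Three siblings can recover it, whereas the two shares in a supersample pair reveal nothing.

**Proposition 8 (Hidden bits).** *Let $p_0\in[0,1]$, and let $B_1,\dots,B_L$ be a binary Markov chain with means $p_1,\dots,p_L$. For $l\ge2$, put*

$$\alpha_l=\Pr(B_{l-1}=1,B_l=0),\qquad\beta_l=\Pr(B_{l-1}=0,B_l=1).$$

*For every $k$ and $\varepsilon>0$, some elementary instance satisfies the following, each up to an additive $\varepsilon$:*

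$$R=p_0,\qquad\hat R=p_L,\qquad I_1\le c_\times(p_0,p_1),$$

$$I_l\le\Phi(\alpha_l,\beta_l),\qquad I_l^{(k)}\le(\alpha_l+\beta_l)\log k\qquad(l\ge2).$$

*If $p_1=p_0$, then also $I_1^{(k)}\le\varepsilon$. If $p_L=0$, the algorithm minimizes the empirical risk.*

In our second example, each node appends an independent sign to its parent's list of signs. Signs are fair under $P$. Under $Q$, those in layer $l$ have mean $\theta_l\in[0,1]$.

**Proposition 9 (Biased signs).** *In this model, as $d\to\infty$,*

$$\limsup I_l\le\Phi\Big(\frac{1+\theta_l}4,\frac{1-\theta_l}4\Big),\quad\limsup I_l^{(k)}\le\log(1+\theta_l^2),\quad\liminf\mathcal B\ge\frac12\sum_l\theta_l.$$

Take $\theta_l=L^{-3/4}$ and any nonconstant $h$. For large $d$, the Wasserstein bound $\mathcal B$ exceeds $L^{1/4}/3$, while Corollary 5 gives $5L^{-1/4}$. Another metric cannot help. Any two hypotheses differ in loss by one at some data point, so every admissible metric, multiplied by its Lipschitz constant, dominates the discrete metric.

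**Remark 10.** Two ghosts can reveal much less than the parent does. Suppose $n_l\ge4$ for $l\ge2$, and use cubic polynomials in the proof of Proposition 8. Let all bits be independent and fair under $P$. Under $Q$, let fair first-layer bits be copied downward. The three candidate bits are then independent and fair, and three shares reveal nothing, so $J_l\to0$. Given also the parent, the one-ghost CMI tends to $\Phi(1/2,0)=\frac12\log2$ in every layer $l\ge2$. Hence (3) can be arbitrarily smaller than a bound built from parent-conditioned terms.

## VI. Discussion

The sum over layers in [1] is unavoidable for one-ghost CMI. When each layer leaks little, the only possible improvement of the bound $t$ is to $\Psi(t)$, up to an additive $\eta$. A second ghost recovers the square-root behavior that the martingale structure suggests.

These are worst-case statements for bounded losses. They leave room for better bounds that use the geometry of a particular loss, and they do not address the privacy bound or the subtree-conditioned bound of [1]. We have not determined the exact region for leaf-only algorithms when some $n_l$ with $l\ge2$ is less than three.

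## Appendix A. Extra preliminaries

The first two lemmas collect standard facts, with proofs for completeness.

**Lemma 11.**

*(a) The quantity $\iota$ is convex in the law of the tuple, is at most $\log k$, and vanishes for exchangeable tuples. It does not increase when one channel is applied independently to every entry.*

*(b) Deleting the last entry does not increase $\iota$.*

*(c) If two laws are at total variation distance $\tau$, their values of $\iota$ differ by at most $\tau\log k+H_2(\tau)$, where $H_2$ is the binary entropy.*

*Proof.* Part (a) follows from the definition, convexity of mutual information in the channel, and data processing.

For (b), given $U$, choose $U'$ uniformly from $[k]\setminus\{U\}$ using fresh randomness. Then

$$I(\tilde Y;U)=I(\tilde Y;U,U')\ge I(\tilde Y;U\mid U').$$

Given $U'$, deleting entry $U'$ leaves the experiment with $k-1$ entries.

For (c), write the two laws of $(\tilde Y,U)$ as $(1-\tau)P_0+\tau P_i$, for $i=1,2$. Let $E$ indicate the component. Under either law,

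$$H(U\mid\tilde Y,E)\le H(U\mid\tilde Y)\le H(U\mid\tilde Y,E)+H_2(\tau).$$

Also, $H(U\mid\tilde Y,E)-(1-\tau)H_{P_0}(U\mid\tilde Y)$ lies in $[0,\tau\log k]$. Since $H(U)=\log k$ under both laws, the claim follows. ∎

**Lemma 12.** *For $a,b\ge0$ with $a+b>0$,*

$$\frac{(a-b)^2}{2(a+b)}\le\Phi(a,b)\le(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}.\tag{4}$$

*Bits $B,B'$ with means $p,q$ satisfy*

$$\iota(B,B')=\Phi\big(\Pr(B>B'),\Pr(B<B')\big)\ge c(p,q).$$

*Equality holds for the coupling that maximizes $\Pr(B\ne B')$. Independent bits give $c_\times(p,q)$.*

*Proof.* Put $x=(a-b)/(a+b)$ and divide (4) by $a+b$. The first three expressions become functions of $x$ that vanish at zero together with their first derivatives. Their second derivatives are $1$, $(1-x^2)^{-1}$ and $(1-x^2)^{-3/2}$, which proves the first two inequalities. The third follows from $(\sqrt a+\sqrt b)^2\ge a+b$.

The formula for $\iota$ follows from the definition. The difference of its arguments is fixed at $p-q$, and

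$$(\partial_a+\partial_b)\Phi=\log\frac{4ab}{(a+b)^2}\le0.$$

The minimum is therefore at the largest feasible arguments, which are $\min\{p,1-q\}$ and $\min\{q,1-p\}$. ∎

**Lemma 13.**

*(a) If $\chi$ is bounded and $\chi(x,y)=-\chi(y,x)$, then*

$$|\mathbb E\chi(Y_1,Y_2)|\le\sqrt{2\iota(Y_1,Y_2)}\;\|\chi(Y_1,Y_2)\|_2.$$

*(b) If $Y_1,Y_2,Y_3$ take values in $[0,1]$, then*

$$\|Y_1-Y_2\|_2\le\|Y_3-Y_2\|_2+\sqrt{3\iota(Y_1,Y_2,Y_3)}.$$

*Proof.* (a) Let $\xi=1$ if $U=1$, and $\xi=-1$ otherwise. Then

$$\mathbb E\chi(Y_1,Y_2)=\mathbb E\big[\chi(\tilde Y)\,\mathbb E[\xi\mid\tilde Y]\big].$$

Pinsker's inequality gives $\|\mathbb E[\xi\mid\tilde Y]\|_2^2\le2\iota$. Now apply Cauchy–Schwarz.

(b) Let $\psi_u=(dP_{\tilde Y|U=u}/dP_{\tilde Y})^{1/2}$, and take norms in $L^2(P_{\tilde Y})$. KL divergence dominates squared Hellinger distance, so

$$\sum_{u<u'}\|\psi_u-\psi_{u'}\|^2\le3\sum_u\|\psi_u-1\|^2\le9\iota.$$

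The three terms on the left are equal by symmetry. Hence $\|\psi_1-\psi_3\|\le\sqrt{3\iota}$. The function $e(y)=|y_1-y_2|$ is at most one, and therefore

$$\|Y_1-Y_2\|_2=\|e\psi_1\|\le\|e\psi_3\|+\|\psi_1-\psi_3\|\le\|Y_3-Y_2\|_2+\sqrt{3\iota}.\qquad∎$$

## Appendix B. Proofs of the main results

**Risks along a branch.** Let $v_0,\dots,v_L$ be an independent, uniformly chosen root-to-leaf path. Put

$$M_l=f(W,\mu_{v_l}),\qquad M'_l=f(W,\mu'_{v_l}),\qquad M''_l=f(W,\mu''_{v_l}).$$

Then $\mathbb EM_0=R$ and $\mathbb EM_L=\hat R$. Given the path, $\mu$ and $W$, the variables $M'_l,M''_l$ are i.i.d. with mean $M_{l-1}$. By Lemma 11(a),

$$\iota(M_l,M'_l)\le I_l,\qquad\iota(M_l,M'_l,M''_l)\le J_l.\tag{5}$$

**Mixing instances.** Given finitely many instances, sample their trees independently, and let each data point be the tuple of the corresponding leaves. The algorithm draws an independent index $i$ with prescribed weights, runs algorithm $i$ on component $i$, and outputs $(i,W_i)$. The loss is evaluated on component $i$.

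Given $i$, the supersamples of the other components are independent of $U_v$ and of component $i$. Thus $R$, $\hat R$ and all $I_l^{(k)}$ are the weighted averages of the original values. Mixtures of elementary instances are elementary.

*Proof of Theorem 1.* Condition on the path and on $W=w$, and let $p_l$ be the conditional mean of $M_l$. Draw bits with success probabilities $M_l$ and $M'_l$, using independent randomness. Their means are $p_l$ and $p_{l-1}$. For $l=1$ they are independent, because the root is deterministic.

By data processing and Lemma 12, the numbers

$$a_l=I(\tilde\mu_{v_l};U_{v_l}\mid W=w)$$

satisfy (2). Since each $U_v$ is independent of $W$, the average of $a_l$ over $w$ and the path is $I_l$. The set $\mathcal C$ is closed and convex, being the sum of a compact convex set and a closed cone. It therefore contains $(R,\hat R,I_1,\dots,I_L)$.

Conversely, take a vector satisfying (2). Choose a binary Markov chain with means $p_1,\dots,p_L$ whose consecutive bits disagree as often as possible. Lemma 12 gives $\Phi(\alpha_l,\beta_l)=c(p_{l-1},p_l)$, so Proposition 8 supplies the required instance. Mixing covers the convex hull. ∎

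*Proof of Corollary 2.* The formula for $G$ follows from Theorem 1. Because the budgets are positive, the excess $\varepsilon$ can be removed by mixing in a constant algorithm, with weight tending to zero with $\varepsilon$.

For the lower bound, put $m(x)=\min\{x,1-x\}$ and

$$F(p)=\int_{1/2}^p\frac{dx}{\sqrt{2m(x)}},\qquad\text{so that}\qquad F\Big(\frac{1\pm g}2\Big)=\pm\big(1-\sqrt{1-g}\big)\quad(0\le g\le1).$$

If $p+q\le1$, then (4) gives $c(p,q)\le(\sqrt p-\sqrt q)^2$. Otherwise it gives $c(p,q)\le(\sqrt{1-p}-\sqrt{1-q})^2$. Since $m(x)$ is at most both $x$ and $1-x$, in either case

$$c(p,q)\le\tfrac12\big(F(p)-F(q)\big)^2.\tag{6}$$

Let $t'=\min\{2,t-\sqrt{2a_1}\}$. Choose $p_0=p_1$, and let $F(p_l)$ decrease from $t'/2$ at $l=1$ to $-t'/2$ at $l=L$, with step $l$ at most $\sqrt{2a_l}$. Then (2) holds and $p_0-p_L=\Psi(t')$.

For the upper bound, take an instance with $I_l\le a_l$ and $g=\operatorname{gen}>0$. This part also allows zero budgets. Put

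$$p_l=\mathbb EM_l,\qquad\delta_l=|p_l-p_{l-1}|,\qquad s_l=\min\{p_{l-1}+p_l,\ 2-p_{l-1}-p_l\}\le1.$$

By (5), data processing and Lemma 12, $a_l\ge c(p_{l-1},p_l)$. Then (4) gives $\delta_l\le\sqrt{2a_ls_l}\le\eta$. For every $x$ between $p_{l-1}$ and $p_l$, we have $s_l\le2m(x)+\eta$. Hence

$$\sqrt{2a_l}\ge\Big|\int_{p_l}^{p_{l-1}}\frac{dx}{\sqrt{2m(x)+\eta}}\Big|.$$

Sum over $l$. Among intervals of length $g$, the one centered at $1/2$ has the smallest integral, so

$$t\ge2\big(\sqrt{1+\eta}-\sqrt{1+\eta-g}\big).$$

For $t\le2$ this gives $1+\eta-g\ge(1-t/2)^2$, which is $g\le\Psi(t)+\eta$. For $t>2$ the claim is trivial. ∎

*Proof of Corollary 3.* Take $p_0=p_1=1$, and let $F(p_l)$ decrease from $1$ to $-1$ in $L-1$ equal steps, so that $p_L=0$. By (6), each step costs at most $2/(L-1)^2$. Apply Proposition 8 to the chain with these means and maximal disagreement.

For optimality, consider a subsequence on which $L\sum_lI_l$ is bounded, and set $a_l=I_l$. Then $\eta\to0$, so Corollary 2 forces $\liminf t\ge2$. Cauchy–Schwarz gives $t^2\le2L\sum_lI_l$. ∎

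*Proof of Theorem 4.* Define

$$S=\sum_lI_l,\qquad T=\sum_l\sqrt{I_lJ_l},\qquad\nu_l=\mathbb E(M'_l-M_{l-1})^2,\qquad y=\Big(\sum_l\nu_l\Big)^{1/2},$$

$$\Gamma=\sum_l\sqrt{2I_l}\,\|M_l-M'_l\|_2.$$

Lemma 11(b) gives $S\le T$. Since $\operatorname{gen}=\sum_l\mathbb E(M'_l-M_l)$, Lemma 13(a) and (5) give $|\operatorname{gen}|\le\Gamma$.

The two ghosts satisfy $\|M''_l-M'_l\|_2^2=2\nu_l$. By Lemma 13(b),

$$\|M_l-M'_l\|_2\le\sqrt{2\nu_l}+\sqrt{3J_l}.$$

Cauchy–Schwarz then yields

$$\Gamma\le2y\sqrt S+\sqrt6\,T.\tag{7}$$

It remains to bound $y$. The sequence $M_l$ need not be a martingale, because $W$ depends on the tree. We do, however, have

$$\nu_l=\mathbb E(M'_l-\hat R)^2-\mathbb E(M_{l-1}-\hat R)^2.$$

Summing over $l$ gives

$$y^2=\sigma^2-\mathbb E(M_0-\hat R)^2+\sum_l\mathbb E\big[(M'_l-\hat R)^2-(M_l-\hat R)^2\big].$$

The bracket is antisymmetric in $(M_l,M'_l)$, and its absolute value is at most $2|M_l-M'_l|$. Lemma 13(a) therefore gives $y^2\le\sigma^2+2\Gamma$. Together with (7), this implies

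$$(y-2\sqrt S)^2\le\sigma^2+4S+2\sqrt6\,T\le\sigma^2+9T.$$

Thus $y\le\sigma+5\sqrt T$. Substituting into (7) gives $\Gamma\le2\sigma\sqrt S+(10+\sqrt6)T$, which proves (3).

For sharpness, use the sign model with one nonzero bias $\theta$, and let $h$ indicate that the corresponding sign is negative. In the limit $d\to\infty$, Lemma 7, Proposition 9 and (4) give

$$\operatorname{gen}=\theta/2,\qquad S\le\theta^2/4+O(\theta^4),\qquad T\le\theta^2.$$

Since $\sigma\le1/2$, letting $\theta\to0$ shows that the coefficient must be at least 2. ∎

*Proof of Corollary 5.* Let $x^2=\sum_lJ_l$, so that $S\le T\le x^2$. Theorem 4 gives $|\operatorname{gen}|\le\min\{1,x+13x^2\}\le5x$. If $\hat R=0$, then $\sigma=0$, so $R\le13x^2$.

For the chain rule, let $p$ and $q$ be densities of $P_{W,Z}$ and $P_W\otimes P_Z$ with respect to a common measure. Put $\Delta=\int(p-q)^2/(p+q)$. The information terms do not depend on the loss, so we may apply Theorem 4 with $\ell=q/(p+q)$. For this loss,

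$$\operatorname{gen}=\Delta/2,\qquad\sigma^2\le\int(\ell-\tfrac12)^2p\le\Delta/4.$$

Hence $\Delta/2\le x\sqrt\Delta+13x^2$, which gives $\Delta\le(1+\sqrt{27})^2x^2\le38.5x^2$.

The laws of $(W,Z,Z')$ and $(W,Z',Z)$ are each at Hellinger distance $\|\sqrt p-\sqrt q\|\le\sqrt\Delta$ from $P_W\otimes P_Z\otimes P_Z$. If $\rho_1,\rho_2$ are their densities, (4) and the triangle inequality give

$$I_{\rm end}=\tfrac12\int\Phi(\rho_1,\rho_2)\le\tfrac12\|\sqrt{\rho_1}-\sqrt{\rho_2}\|^2\le2\Delta\le77x^2.\qquad∎$$

*Proof of Theorem 6.* The upper bound follows from Theorem 4 and $\operatorname{gen}\le1$. For the lower bound, write

$$\bar a=\sum_la_l,\qquad T'=\sum_{l\ge2}\sqrt{a_lb_l},\qquad G_k=G_k(a,b).$$

*First construction.* Let $\theta=\min\{1,\sqrt{\bar a}\}$. For each $l$, take the sign model with bias $\theta$ in layer $l$ only, and let $h$ indicate that sign $l$ is negative. Mix these instances with weights $a_l/\bar a$. As $d\to\infty$, the error tends to $\theta/2$, and

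$$\limsup I_l^{(k)}\le\frac{a_l}{\bar a}\log(1+\theta^2)<a_l.$$

Both budgets hold for large $d$, so $\min\{1,\sqrt{\bar a}\}\le2G_k$.

*Second construction.* For $l\ge2$, let $s_l=b_l/(4\log k)\le1/4$. Choose numbers $\delta_l$ with

$$0\le\delta_l\le\frac{\sqrt{a_lb_l}}{4\log k}\le s_l,\qquad\sum_{l\ge2}\delta_l=\min\Big\{\frac12,\frac{T'}{4\log k}\Big\}.$$

Put $p_0=p_1=3/4$ and $p_l=p_{l-1}-\delta_l$. All these means lie in $[1/4,3/4]$. Hence there is a Markov chain with these means and with

$$\alpha_l=\frac{s_l+\delta_l}2,\qquad\beta_l=\frac{s_l-\delta_l}2.$$

By (4), $\Phi(\alpha_l,\beta_l)\le\delta_l^2/s_l<a_l$. Also, $(\alpha_l+\beta_l)\log k=b_l/4<b_l$. Proposition 8 now gives $G_k\ge\sum_{l\ge2}\delta_l$, so $\min\{1,T'\}\le4G_k\log k$.

Finally, $\sqrt{a_1b_1}\le\sqrt{\bar a}$ and $\log k>1$. Therefore

$$\Lambda\le2\min\{1,\sqrt{\bar a}\}+\min\{1,T'\}\le8G_k\log k.\qquad∎$$

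## Appendix C. Computations for the Feature Selection Model

*Proof of Lemma 7.* Every hypothesis has population risk $\mathbb E_Ph(X_u)$, which gives the value of $R$.

Compare the actual experiment with an ideal one, in which $W$ is uniform, feature $W$ has law $Q$, and the other features are independent with law $P$. Let $\bar\lambda=d^{-1}\sum_j\lambda_j$. With respect to $\mathrm{Unif}[d]\otimes P^{\otimes d}$, the ideal density is $\lambda_W$. The actual density is $\lambda_W/\bar\lambda$ when $\bar\lambda>0$. Including the case $\bar\lambda=0$, the total variation distance is

$$\tfrac12\mathbb E|\bar\lambda-1|\le\tfrac12\sqrt{\operatorname{Var}_P(\lambda)/d}\longrightarrow0.$$

This proves the claim about $\hat R$. Adjoining ghost states and $U_v$ by the same kernel in both experiments preserves the distance.

Each node is a function of its state vector. Thus $I(W;U_v\mid\tilde\mu_v)$ is at most the information that $W$ and the candidate state vectors carry about $U_v$. In the ideal experiment, given $W$, the candidate states of the unselected features are exchangeable and independent of the selected feature. That information therefore equals $\iota(X_v,X'_v,\dots)$ under $Q$. Lemma 11(c) transfers the value to the actual experiment as $d\to\infty$. ∎

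*Proof of Proposition 8.* First suppose that $n_l\ge3$ for all $l\ge2$.

*The reference law.* Fix $\gamma\in(0,1/2)$ and a finite field $\mathbb F$. Under $P$, first-layer bits $B_v$ are independent with mean $\gamma+(1-2\gamma)p_0$. Each later bit differs from its parent's bit independently with probability $\gamma$. Every bit configuration has positive probability.

Every non-root internal node $v$ draws independent uniform coefficients $C_{v,1},C_{v,2}\in\mathbb F$ and sets

$$\phi_v(x)=B_v+C_{v,1}x+C_{v,2}x^2.$$

Every node of depth at least two draws a uniform $A_v\in\mathbb F\setminus\{0\}$ and receives the share $(A_v,\phi_{v^-}(A_v))$. The coefficients and evaluation points are mutually independent, and independent of the bits.

The state $X_v$ consists of $B_v$, the coefficients of $v$, and the shares received by $v$ and its ancestors. Children are i.i.d. given the parent's state, so this is a feature. At leaves, set $h(X_v)=B_v$.

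*The planted law.* Define $Q^0$ by changing only the law of the bits. First-layer bits are independent with mean $p_1$, and the later bits follow the transitions of the prescribed chain, independently along the edges.

Let $E$ be the event that siblings always have distinct evaluation points. It is independent of the bits, and $\Pr(E)\to1$ as $|\mathbb F|\to\infty$. Put $Q=Q^0(\cdot\mid E)$. For the bit configuration $b$,

$$\lambda=\frac{Q^0(b)}{P(b)}\cdot\frac{\mathbf 1_E}{\Pr(E)}.$$

The leaves contain all shares, so they determine whether $E$ holds. On $E$, they contain at least three distinct evaluations of each polynomial, and so determine every bit. Hence $\lambda$ is a function of the leaves.

The total variation distance between $Q$ and $Q^0$ is $\Pr(E^c)$. By Lemma 11(c), whose bound does not depend on the alphabet, we may compute under $Q^0$ at arbitrarily small cost.

*One ghost.* The pair $(X_v,X'_v)$ contains, apart from the two bits:

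- the two nodes' own random coefficients;
- two evaluations of the parent's polynomial, if the parent is not the root;
- one common evaluation of the polynomial of each earlier non-root ancestor.

At one nonzero point, or two distinct nonzero points, the values of $\phi_u$ are independent and uniform whatever $B_u$ is. If the two points coincide, one uniform value is repeated. The listed information is therefore independent of the bits, and its law is invariant under exchanging the two candidates. Consequently

$$\iota(X_v,X'_v)=\iota(B_v,B'_v).$$

Let $\gamma\to0$. For $v\in V_l$ with $l\ge2$, the pair $(B_v,B'_v)$ converges in law to $(B_l,B_{l-1})$, so its information tends to $\Phi(\alpha_l,\beta_l)$. In the first layer the two bits are independent, and the limit is $c_\times(p_0,p_1)$.

*More ghosts.* For $l\ge2$, condition on all $k$ candidate bits being equal to the parent's bit. The candidate states are then exchangeable. This event fails with probability at most $\alpha_l+\beta_l+k\gamma$, so Lemma 11(a) gives

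$$\iota(X_v,X'_v,\dots)\le(\alpha_l+\beta_l+k\gamma)\log k.$$

If $l=1$ and $p_1=p_0$, the tuple is within total variation distance $\gamma$ of an exchangeable tuple. Its information tends to zero by Lemma 11(c).

*Conclusion.* Under $P$, the mean of a leaf bit tends to $p_0$ as $\gamma\to0$. Under $Q$ it equals $p_L$. Choose $\gamma$ small, then $\mathbb F$ large, then $d$ large, and apply Lemma 7.

If $p_L=0$, a feature has positive weight only when all its leaf bits are zero. The algorithm then always returns an empirical risk minimizer.

For the remaining trees, omit the polynomials and take $X_v=B_v$ and $Q=Q^0$. Writing $B_{v,j}$ for the bit of feature $j$, we have

$$f(j,\mu_v)=\tfrac12+\big(B_{v,j}-\tfrac12\big)(1-2\gamma)^{L-l}\qquad(v\in V_l).$$

Each node thus determines its bits, and the algorithm can compute the weights from $\mu$. The information estimates are unchanged. ∎

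*Proof of Proposition 9.* The leaves contain every sign, so $\lambda$ is a function of the leaves. The candidates at a node share a prefix that is independent of their new signs. Under $Q$, the new training sign has mean $\theta_l$, and the ghost signs are independent and fair. Lemmas 7 and 12 give the bound on $I_l$.

For $k$ candidates, $\iota$ is at most the KL divergence of the new signs from $k$ fair signs. This divergence equals

$$D_{\rm KL}\big(\mathrm{Ber}(\tfrac{1+\theta_l}2)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le\log(1+\theta_l^2),$$

where the last step is Jensen's inequality.

For the discrete metric, $2\,\mathbb E\,\mathbb W(P_{W|\tilde\mu_v,U_v},P_{W|\tilde\mu_v})$ is the total variation distance between the laws of $(W,\mu_v,\mu'_v)$ and $(W,\mu'_v,\mu_v)$. A node determines its signs, since every data point below it carries them. Consider the event that the first candidate's newest sign in feature $W$ is positive. By the comparison in the proof of Lemma 7, its probabilities under the two laws tend to $(1+\theta_l)/2$ and $1/2$. Averaging over $v$ and summing over layers gives $\liminf\mathcal B\ge\frac12\sum_l\theta_l$. ∎
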